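# Robust Variable Selection without Estimation: Dimension-Free Sample Complexity for Kernel Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient-based variable selection estimates a regression function and then thresholds its partial derivatives, so it inherits the cost of estimation. We determine when estimation can be skipped. A variable to be detected is only required to act through a univariate reproducing kernel Hilbert space while the others are held fixed. Interactions and the number of active variables are unrestricted. We assume that the regression function has exponential tails, that the noise is independent of the $p$ inputs, and that the conditional density of each input is known and bounded below on an interval. A convex program attached to the univariate kernel defines a modulus $\omega$. A correntropy statistic, computed in time linear in $p$, finds all such variables of gradient norm at least $\gamma$, and no inactive variable, from order $\omega(\gamma)^{-2}\log p$ observations. This holds for every noise law, up to a polylogarithmic factor in $1/\omega(\gamma)$ that can be removed for centered noise with four moments. Order $\omega(2\gamma)^{-2}\log p$ observations are necessary under Gaussian noise. For $C^2$ kernels a dichotomy follows: either $O(\log p)$ observations suffice at every fixed signal level, or at some level the sample size must be exponential in the number of active variables. We compute $\omega(\gamma)\asymp\gamma^{2d}$ for polynomials and fixed-knot splines of degree $d$, and $\log(1/\omega(\gamma))\asymp\gamma^{-4}\log^3(1/\gamma)$ for the Gaussian kernel.

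**Keywords:** variable selection; reproducing kernel Hilbert space; correntropy; self-calibration; minimax lower bound

**MSC:** 62G08; 62G35; 68T05

## 1. Introduction

Model-free variable selection asks which inputs a regression function depends on, without assuming a linear or additive form. Gradient methods [1–4] fit the function or its gradient in a reproducing kernel Hilbert space (RKHS) and keep the variables with large fitted partial derivatives. Guo et al. [1] made the fit robust through modal regression. They proved selection consistency under a self-calibration assumption, whose study they left open. Two obstacles remain in high dimension. The guarantees of [1,4] involve a multivariate RKHS norm, which can grow rapidly with the number of active variables. Moreover, the self-calibration assumption fails in infinite-dimensional spaces, as we show in Section 2.1.

There is also an information barrier. Comminges and Dalalyan [5] proved that, over a Sobolev class, selection is impossible once the number of active variables exceeds a multiple of $\log n$. The typical obstruction is $\cos\pi(x_1+\dots+x_s)$ with uniform inputs on $[-1,1]$, which is independent of any $s-1$ of its inputs.

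Marginal screening [6–8] avoids the barrier by assuming that each active variable is individually associated with the response. Such an association has been proved in special models. Fan et al. [9] detect variables in pairwise interaction models by correlating the squared response with squared inputs, and Jiang and Liu [10] use inverse conditional variances. Andoni et al. [11] correlate the squared response with orthogonal polynomials to learn sparse polynomials, at a cost that grows with the total degree and the number of monomials. Xu et al. [12] prove that additive screening is faithful for convex functions.

We take the use of squared responses from [9,11], and the use of a modulus of continuity from Donoho and Liu [13]. We show that the barrier of [5] is decided by a property of the univariate function space. When the barrier is absent, one marginal statistic per variable is minimax optimal in signal strength, for interactions of every order. Table 1 compares the settings.

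**Table 1.** Settings of related selection guarantees.

| | **[1]** | **[5]** | **[9]** | **This paper** |
|---|---|---|---|---|
| Regression function | $p$-variate RKHS | Sobolev class | pairwise interactions | univariate RKHS sections |
| Active variables | through the RKHS norm | $O(\log n)$ | $o(n^{1/4})$ | unrestricted |
| Noise | zero mode | light tails | light tails | any law independent of the inputs |

The paper makes three contributions, under Assumptions 1–3 below.

- For every kernel with bounded differentiation, we give upper and lower bounds on the sample size in terms of one modulus (Theorems 1 and 2). Under uniform inputs and Gaussian noise, they determine the smallest detectable gradient norm up to a constant. The upper bound extends to noise without moments at a logarithmic cost.
- For $C^2$ kernels, dimension-free selection is possible at every signal level exactly when the RKHS carries no nonconstant curve of constant length (Theorem 3). Polynomial and Gaussian kernels satisfy this condition. Sobolev kernels do not.
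- We compute the modulus for splines and for the Gaussian kernel (Theorem 4). For uniform inputs, Gaussian noise and $n\le p\le e^{\sqrt n}$, the threshold for exact recovery is $(\log p/n)^{1/(4d)}$ for degree $d\ge2$, and $(\log\log n)^{3/4}(\log n)^{-1/4}$ for the Gaussian kernel (Corollary 1).

Section 2 formulates the method, and Section 3 proves the general bounds. Section 4 describes the computation, Section 5 treats specific kernels, and Section 6 concludes.

## 2. Gradient-Based Variable Selection without Estimation

Let $I=[-1,1]$. Throughout, $T$ and $T'$ are uniform on $I$ and independent of each other and of everything else. We write $\|h\|_2^2=\mathbb E|h(T)|^2$. We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where
$$Y=f^*(X)+\epsilon. \tag{1}$$
Here $f^*$ is a measurable function on a product of $p$ intervals containing $I$. The active set $\mathcal S^*$ consists of the coordinates on which $f^*$ depends.

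Fix a Mercer kernel $k$ on $I$, with RKHS $\mathcal H_k$ and $\kappa^2=\sup_tk(t,t)$. We assume that the members of $\mathcal H_k$ are absolutely continuous and that $h\mapsto h'$ is bounded from $\mathcal H_k$ to $L^2$. Put $\|h\|_k=\infty$ for $h\notin\mathcal H_k$. The $j$-th *section* of $f^*$ is the random function
$$h_j(t)=f^*(X_1,\dots,X_{j-1},t,X_{j+1},\dots,X_p),\qquad t\in I.$$
For $\gamma>0$, define
$$\mathcal S_\gamma=\{j:\ \mathbb E\|h_j\|_k^2\le1,\ \ \mathbb E\|h_j'\|_2^2\ge\gamma^2\}. \tag{2}$$
Other radii are obtained by rescaling $k$. For $X$ uniform on $I^p$, the quantity $\mathbb E\|h_j'\|_2^2$ is the squared gradient norm used in [1,4]. We seek a selector $\hat{\mathcal S}$ with
$$\mathcal S_\gamma\subseteq\hat{\mathcal S}\subseteq\mathcal S^*. \tag{3}$$
This is exact recovery whenever $\mathcal S_\gamma=\mathcal S^*$.

The smoothness required in (2) is weaker than joint smoothness. For example, suppose that $f^*$, as a function of its active variables, lies in the unit ball of the Gaussian RKHS. Then every active section has norm at most one in the univariate Gaussian RKHS, whatever the size of $\mathcal S^*$.

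### 2.1. Self-Calibration for Kernel Modal Regression

The estimator of [1] maximizes a penalized empirical version of $\mathcal R^\sigma(f)=\sigma^{-1}\mathbb E\phi((Y-f(X))/\sigma)$ over a $p$-variate RKHS $\mathcal H$ with bounded kernel. Assumption 4 of [1] requires
$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\ge C_1\|f-f^*\|_{\mathcal H}^2\quad\text{whenever }\|f\|_{\mathcal H}\le r.$$
This fails if $\dim\mathcal H=\infty$ and $\|f^*\|_{\mathcal H}<r$. Indeed, an orthonormal sequence $e_m$ is uniformly bounded and tends to zero pointwise. For $f=f^*+ce_m$ with small $c>0$, the left side is at most $c\sigma^{-2}\|\phi'\|_\infty\mathbb E|e_m(X)|\to0$, while the right side equals $C_1c^2$. We replace this assumption by an inequality that can be proved.

### 2.2. Robust Selection through a Univariate Modulus

A *curve* is a sequence $F=(F_1,F_2,\dots)$ in $\mathcal H_k$ with $\|F\|_k^2:=\sum_l\|F_l\|_k^2<\infty$. Write $\|F'\|_2^2=\sum_l\|F_l'\|_2^2$ and $|F(t)|^2=\sum_lF_l(t)^2\le\kappa^2\|F\|_k^2$. Let $a(F)$ and $\tau(F)$ be the mean and the standard deviation of $|F(T)|^2$.

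**Definition 1.** *The modulus of $k$ is*
$$\omega(\gamma)=\inf\{\tau(F):\ \|F\|_k\le1,\ \|F'\|_2\ge\gamma\},\qquad\inf\emptyset=\infty. \tag{4}$$

The modulus is nondecreasing, and scaling $F$ gives $\omega(c\gamma)\le c^2\omega(\gamma)$ for $0<c\le1$.

Suppose that $0<\omega(\gamma)<\infty$. The functions $|F|^2-a(F)$, with $F$ feasible in (4), form a convex subset $\mathcal G$ of $L^2$. To see this, concatenate $\sqrt\lambda F$ and $\sqrt{1-\lambda}\tilde F$. Let $g_0$ be the element of least norm in the closure of $\mathcal G$, and set $\psi=g_0/\omega(\gamma)$. Then $\mathbb E\psi(T)=0$ and $\|\psi\|_2=1$. We extend $\psi$ by zero outside $I$.

A *decoupling weight* for the $j$-th input is a function $w_j\ge0$ such that
$$\mathbb E[w_j(X)u(X_j,X_{-j})]=\mathbb E\,u(T,X_{-j})\quad\text{for all bounded measurable }u. \tag{5}$$
Put $\Psi_j(x)=w_j(x)\psi(x_j)$. Let $K$ be a kernel on the responses, and let $V$ be a variance bound; both are specified in Theorem 1.

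Given $\delta\in(0,1/2)$, let $B=\lceil8\log(p/\delta)\rceil$ and assume $n\ge B$. Form $B$ disjoint blocks of $m=\lfloor n/B\rfloor$ observations. For each block $\mathcal B$, compute
$$\hat s_{j,\mathcal B}=\frac1m\Big(\sum_{i,l\in\mathcal B}\Psi_j(x_i)\Psi_j(x_l)K(y_i,y_l)\Big)^{1/2}. \tag{6}$$
The selected set is
$$\hat{\mathcal S}=\{j:\ \hat s_{j,\mathcal B}>v_n\text{ for more than half of the blocks}\},\qquad v_n=2\sqrt{V/m}. \tag{7}$$
The score (6) is a weighted kernel dependence measure in the sense of [14], and (7) uses the median-of-means device [15]. The new ingredient is the choice of $\psi$.

## 3. Sample Complexity and Variable Selection Consistency

We use three assumptions. Below, $c$ and $C$ denote positive constants that may change between occurrences.

**Assumption 1.** *Decoupling weights $w_1,\dots,w_p$, bounded by $W$, are known.*

For uniform inputs on $I^p$, take $w_j=1$. More generally, suppose that the density $\pi_j$ of $X_j$ given $X_{-j}$ is known on $I$ and is at least $1/(2W)$ there. Then $w_j=\mathbf 1\{x_j\in I\}/(2\pi_j)$ works. This is a local form of the model-X assumption [16]. The correlated simulation designs of [1] also qualify: after centering the inputs and multiplying them by $3$, one can take $w_j=\frac54\mathbf 1\{x_j\in I\}$.

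**Assumption 2.** *$\mathbb E\exp(|h_j(t)|/M)\le2$ for all $j$ and all $t\in I$.*

This holds, for instance, if $\|f^*\|_\infty\le M/2$.

**Assumption 3.** *The noise $\epsilon$ is independent of $X$, and a known number $\sigma\ge2M$ satisfies one of the following:*

*(i) $|\mathbb Ee^{iu\epsilon}|\ge1/2$ for $|u|\le1/\sigma$;*

*(ii) $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^4\le\sigma^4$.*

Every noise law satisfies (i) for all large $\sigma$, by continuity of its characteristic function. No moment, density or mode is needed.

The first lemma is our substitute for self-calibration.

**Lemma 1.** *If $0<\omega(\gamma)<\infty$ and $j\in\mathcal S_\gamma$, then $\mathbb E[\psi(T)h_j(T)^2]\ge\omega(\gamma)$.*

**Proof.** The positive operator $\mathbb E[h_j\otimes h_j]$ on $\mathcal H_k$ has trace at most one. By the spectral theorem it equals $\sum_lF_l\otimes F_l$ for some curve $F$. Hence $\mathbb EA(h_j)=\sum_lA(F_l)$ for every bounded quadratic form $A$ on $\mathcal H_k$.

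Taking $A(h)=\|h\|_k^2$ and $A(h)=\|h'\|_2^2$ shows that $F$ is feasible in (4). Taking $A(h)=h(t)^2$ gives $\mathbb Eh_j(t)^2=|F(t)|^2$. The projection theorem gives $\mathbb E[g(T)g_0(T)]\ge\|g_0\|_2^2=\omega(\gamma)^2$ for all $g\in\mathcal G$. Apply this to $g=|F|^2-a(F)$ and use $\mathbb E\psi(T)=0$. □

The same argument shows that $\mathcal S_\gamma$ is empty when $\omega(\gamma)=\infty$. Next, we show that a bounded kernel detects this second moment even when the response has no moments.

**Lemma 2.** *Let Assumptions 1, 2 and 3(i) hold. Let $\Phi$ be the feature map of the correntropy kernel $K_\sigma(y,y')=\exp(-(y-y')^2/(2\sigma^2))$, and let $\bar\omega=\omega(\gamma)/\sigma^2\in(0,\infty)$. For $j\in\mathcal S_\gamma$,*
$$\big\|\mathbb E[\Psi_j(X)\Phi(Y)]\big\|\ge c\,\bar\omega\,\log^{-5/2}(2+1/\bar\omega),$$
*where $c$ is an absolute constant.*

**Proof.** Put $\Delta(u)=\mathbb E[\psi(T)e^{iuh_j(T)/\sigma}]$, and let $\varphi$ be the standard normal density. By the Fourier representation of $K_\sigma$, independence of the noise, and (5),
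$$\big\|\mathbb E[\Psi_j(X)\Phi(Y)]\big\|^2=\int_{\mathbb R}|\Delta(u)|^2\,|\mathbb Ee^{iu\epsilon/\sigma}|^2\varphi(u)\,du\ge\frac{\varphi(1)}2\|\Delta\|_2^2.$$

Let $P$ be the Taylor polynomial of $\Delta$ at zero of degree $N\ge2$. Assumption 2 gives $\mathbb E|h_j(t)|^{l}\le2\,l!\,M^l$. Since $\mathbb E|\psi(T)|\le1$,
$$\sup_I|\Delta-P|\le2(M/\sigma)^{N+1}\le2^{-N}.$$
Lemma 1 gives $|P''(0)|\ge\bar\omega$.

The Legendre polynomials satisfy $\|L_l\|_2^2=1/(2l+1)$, $L_l''(0)=-l(l+1)L_l(0)$ and $L_l(0)^2\le1/(l+1)$. Expanding $P$ and applying the Cauchy–Schwarz inequality yields
$$|P''(0)|^2\le\|P\|_2^2\sum_{l\le N}(2l+1)l^2(l+1)\le2(N+1)^5\|P\|_2^2.$$
Consequently,
$$\|\Delta\|_2\ge\frac{\bar\omega}{\sqrt2\,(N+1)^{5/2}}-2^{-N}.$$
For $N=\lceil C\log(2+1/\bar\omega)\rceil$ with $C$ large, the second term is at most half the first. □

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\omega(\gamma)<\infty$. There is an absolute constant $C$ such that the selector (7) satisfies (3) with probability at least $1-\delta$ in each of the following cases.*

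*(a) Assumption 3(i) holds, $K=K_\sigma$, $V=W$, and*
$$n\ge\frac{CW\sigma^4}{\omega(\gamma)^2}\,\log^5\Big(2+\frac{\sigma^2}{\omega(\gamma)}\Big)\log\frac p\delta.$$

*(b) Assumption 3(ii) holds, $K(y,y')=(yy')^2/\sigma^4$, $V=32W$, and*
$$n\ge\frac{CW\sigma^4}{\omega(\gamma)^2}\,\log\frac p\delta.$$

**Proof.** Let $\Phi$ be the feature map of $K$, and put $\mu_j=\mathbb E[\Psi_j(X)\Phi(Y)]$. By (5),
$$\mathbb E\|\Psi_j(X)\Phi(Y)\|^2\le W\,\mathbb E\big[\psi(T)^2\|\Phi(h_j(T)+\epsilon)\|^2\big]\le V.$$
In case (b), the last step uses $\mathbb E(h_j(t)+\epsilon)^4\le8(48M^4+\sigma^4)\le32\sigma^4$.

Again by (5), $\mu_j=\mathbb E[\psi(T)\Phi(h_j(T)+\epsilon)]$. For $j\notin\mathcal S^*$, the section is constant in $t$, so $\mu_j=0$. For $j\in\mathcal S_\gamma$, Lemma 2 bounds $\|\mu_j\|$ from below in case (a). In case (b), Lemma 1 gives $\mu_j=\sigma^{-2}\mathbb E[\psi(T)h_j(T)^2]\ge\omega(\gamma)/\sigma^2$. Since $m\ge n/(2B)$, the assumed sample size ensures $\|\mu_j\|>2v_n$ in both cases.

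The score $\hat s_{j,\mathcal B}$ is the norm of the block average of $\Psi_j(x_i)\Phi(y_i)$. By Chebyshev's inequality, it differs from $\|\mu_j\|$ by more than $v_n$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the blocks with probability at most $e^{-B/8}\le\delta/p$. A union bound over $j$ proves (3). □

We now show that no other selector, marginal or joint, can do essentially better. The idea is to let additional active variables randomize the direction of a curve, so that only its length is observable.

Fix a curve $F$ with $\|F\|_k\le1$ and $\|F'\|_2\ge2\gamma$. Write $a=a(F)$, $\tau=\tau(F)$, $q(t,t')=\langle F(t),F(t')\rangle$, and
$$\eta=\sup_{t\in I}\big|q(t,t)/a-1\big|,\qquad\beta=\mathbb E\,q(T,T')^2/a^2\le1.$$
We use either of two maps $H:I^s\to\ell^2$.

- **(A)** Take $s=2$, and cut $I$ into $N$ equal cells. Let $H(z)$ be the standard basis vector of $\mathbb R^N$ indexed by the sum, modulo $N$, of the cell numbers of $z_1$ and $z_2$.
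- **(B)** Take $s\ge1$ with $s\eta\le1/2$, and let $H(z)=a^{-s/2}F(z_1)\otimes\dots\otimes F(z_s)$.

Let $\Gamma(z,z')=\langle H(z),H(z')\rangle$, and let $Z,Z'$ be independent and uniform on $I^s$. In both cases,
$$\tfrac12\le\Gamma(z,z)\le2,\qquad\mathbb E\,\Gamma(Z,Z)=1.$$
The number $\zeta=\mathbb E\,\Gamma(Z,Z')^2$ equals $1/N$ in case (A) and $\beta^s$ in case (B).

For $J>s$ and independent standard normal variables $G_{lr}$, define
$$f_J(x)=2^{-1/2}\sum_{l,r}G_{lr}F_l(x_J)H_r(x_1,\dots,x_s). \tag{8}$$
The series converges almost surely, cell by cell in $\mathcal H_k$ in case (A), and in $\mathcal H_k^{\otimes(s+1)}$ in case (B).

**Lemma 3.** *Let $X$ be uniform on $I^p$ and $M\ge4\kappa$. With probability at least $1-288(s+1)\sqrt\zeta$, the function $f_J$ satisfies Assumption 2 and has $J\in\mathcal S_\gamma$. In case (B), on the same event, $\mathcal S_\gamma=\mathcal S^*=\{1,\dots,s,J\}$.*

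**Proof.** At $(x_1,\dots,x_s)=z$, the section in $x_J$ is
$$h^z=\sqrt{\Gamma(z,z)/2}\ \sum_l\xi_l(z)F_l,$$
where $\xi(z)$ is a standard normal sequence. Moreover, $\mathbb E\,\xi_l(z)\xi_{l'}(z')=r(z,z')\mathbf 1\{l=l'\}$ with $|r(z,z')|\le2|\Gamma(z,z')|$. Consider
$$U_1(z)=\|h^z\|_k^2,\qquad U_2(z)=\frac{\|(h^z)'\|_2^2}{\|F'\|_2^2},\qquad U_3(z)=e^{\|h^z\|_k/4}.$$

Each of $U_1(z)$ and $U_2(z)$ is a weighted sum of independent $\chi_1^2$ variables, with nonnegative weights of total at most one. By convexity, their second moments are at most $3$, and $\mathbb Ee^{U_1(z)/4}\le\sqrt2$. Since $U_3^2\le e^{(1+U_1)/4}$, we also have $\mathbb EU_3(z)^2<2$. Let $\bar U_i$ be the average of $U_i(z)$ over $z\in I^s$. Then $\mathbb E\bar U_1\le1/2$, $\mathbb E\bar U_2=1/2$ and $\mathbb E\bar U_3<3/2$.

Gebelein's inequality [17] states that square-integrable functions of two standard normal sequences with coordinatewise correlation $r$ have correlation at most $|r|$ in absolute value; it follows from the Hermite expansion. Therefore,
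$$\operatorname{Var}\bar U_i\le3\,\mathbb E|r(Z,Z')|\le6\sqrt\zeta.$$
With probability at least $1-288\sqrt\zeta$, all three averages are within $1/4$ of their means. Then $\bar U_1\le1$ and $\bar U_2\ge1/4$, so $J\in\mathcal S_\gamma$. Also $\bar U_3\le2$ and $|h^z(t)|/M\le\|h^z\|_k/4$, which gives Assumption 2 for $j=J$.

In case (B), the law of (8) is symmetric in its $s+1$ coordinates, and we take a union bound over them. For each remaining $j$, and for every $j\ne J$ in case (A), the variable $h_j(t)$ has the law of $f_J(X)$ given $G$. Its exponential moment is bounded by averaging the bound for $J$ over $t$. □

**Theorem 2.** *There are $c_0,p_0>0$, depending only on $\kappa$, with the following property. Let $X$ be uniform on $I^p$, $p\ge p_0$ and $M\ge4\kappa$. In each case below, every selector satisfies (3) with probability at most $1/3$ under some model (1) of the stated kind that obeys Assumption 2.*

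*(a) The noise is independent $\mathcal N(0,1)$, and $n\,\omega(2\gamma)^2<c_0\log p$.*

*(b) The noise is independent $\mathcal N(0,1)$, and $\mathcal S^*=\mathcal S_\gamma$ has $s+1$ elements. Here $1\le s\le p/2$, and some curve with $\|F\|_k\le1$ and $\|F'\|_2\ge2\gamma$ satisfies*
$$n\tau^2\le c_0\log p,\qquad s\eta\le\tfrac12,\qquad2400\,ns\,\beta^{s/2}\le1. \tag{9}$$

*(c) Given $X$, the noise is centered Gaussian with an input-dependent variance in $[1,1+\kappa^2/2]$. Here $\omega(2\gamma)<\infty$, and $n$ is arbitrary.*

**Proof.** For (a), choose $F$ feasible at level $2\gamma$ with $n\tau^2\le c_0\log p$, and use construction (A) with $N$ large. For (b), use construction (B). In both cases we have $2400\,ns\sqrt\zeta\le1$. Draw $J$ uniformly from $\{s+1,\dots,p\}$, and let $f^*=f_J$. By Lemma 3, with probability at least $3/4$ this function belongs to the stated class and has $J\in\mathcal S_\gamma$. On that event, (3) identifies $J$ as the only selected index larger than $s$.

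Let $P_J$ be the law of the data after averaging over $G$, and let $z_i$ denote the first $s$ coordinates of $x_i$. Given the inputs, the responses are $\mathcal N(0,\Sigma)$, where
$$\Sigma_{il}=\mathbf 1\{i=l\}+\tfrac12q(x_{iJ},x_{lJ})\Gamma(z_i,z_l).$$
Let $Q$ have the same input law and responses $\mathcal N(0,D)$, where $D=\operatorname{diag}(1+\frac a2\Gamma(z_i,z_i))$. This law does not depend on $J$.

The eigenvalues $\lambda$ of $D^{-1/2}\Sigma D^{-1/2}$ are at least $1/(1+\kappa^2)$, and $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. Since the diagonal entries of $D$ are at least one,
$$\mathrm{KL}(P_J\|Q)\le\frac{1+\kappa^2}2\,\mathbb E\|\Sigma-D\|_{\mathrm F}^2\le\frac{1+\kappa^2}2\Big(n\tau^2+\frac{\kappa^4n^2\zeta}4\Big). \tag{10}$$
The two terms come from the diagonal and off-diagonal entries. With $c_0=1/(4+4\kappa^2)$, the right side is at most $\frac18\log p+C_\kappa$.

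Fano's inequality [18] now gives, for any estimator $\hat J$ and $p\ge p_0$,
$$\Pr(\hat J=J)\le\frac{\frac18\log p+C_\kappa+\log2}{\log(p/2)}\le\frac14.$$
A selector succeeding with probability greater than $1/3$ throughout the class would contradict this bound.

For (c), use construction (A) with any $F$ feasible at level $2\gamma$, and give the noise the variance $1+(\kappa^2-q(x_J,x_J))/2$. Every diagonal entry of $\Sigma$ then equals $1+\kappa^2/2$. Taking this diagonal as $D$ removes $n\tau^2$ from (10), and the rest of the argument is unchanged. □

By Theorems 1(b) and 2(a), under uniform inputs and standard Gaussian noise, the sample size needed for (3) with probability $3/4$ lies between
$$\frac{c\log p}{\omega(2\gamma)^2}\qquad\text{and}\qquad\frac{C\log p}{\omega(\gamma)^2},$$
with constants depending only on $\kappa$ and $M\ge4\kappa$. Since $\omega(c\gamma)\le c^2\omega(\gamma)$, this determines the smallest detectable $\gamma$ up to a constant factor.

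Parts (a) and (c) use functions that are rough in two coordinates, as (3) permits. In part (b), every active variable is smooth and strong. Part (c) shows that a zero-mode condition cannot replace independence of the noise in Theorem 1.

Call a curve a *circle* if it is nonconstant and $|F(t)|$ is constant.

**Theorem 3.** *Suppose that $h\mapsto h'$ is compact from $\mathcal H_k$ to $L^2$, as it is when $k\in C^2(I^2)$ or $\dim\mathcal H_k<\infty$.*

*(a) If there is no circle, then $\omega(\gamma)>0$ for all $\gamma>0$. Under Assumptions 1–3, with $\gamma,W,\sigma,\delta$ fixed, $O(\log p)$ observations then suffice for (3), whatever the size of $\mathcal S^*$.*

*(b) If there is a circle, then there are $\gamma,c>0$ with the following property. Let the inputs be uniform, the noise independent $\mathcal N(0,1)$, and $M\ge4\kappa$. For all large $s\le p/2$ and all $n\le e^{cs}$, no selector recovers $\mathcal S^*$ with probability above $1/3$ for every $f^*$ that satisfies Assumption 2 and has $\mathcal S^*=\mathcal S_\gamma$ of size $s+1$.*

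**Proof.** Suppose that $\omega(\gamma)=0$, and take feasible curves with $\tau\to0$. The associated positive operators $\sum_lF_l\otimes F_l$ have trace at most one. The trace class is the dual of the separable space of compact operators, so a subsequence converges weak-$*$. Its limit is positive with trace at most one, and hence is associated with a curve $\tilde F$.

The quadratic forms $\|h'\|_2^2$ and $h(t)^2$ are given by compact operators. Therefore $\|\tilde F'\|_2\ge\gamma$, and $|F(t)|^2\to|\tilde F(t)|^2$ pointwise and boundedly. Thus $\tau(\tilde F)=0$, and $\tilde F$ is a circle by continuity. Together with Theorem 1, this proves (a).

For (b), scale a circle so that $\|F\|_k=1$, and put $\gamma=\|F'\|_2/2$. Then $\tau=\eta=0$. If $\beta$ were equal to one, we would have $F(t')=\pm F(t)$ for all $t,t'$, and continuity would make $F$ constant. Hence $\beta<1$, and (9) holds for $n\le e^{cs}$ when $c$ is small and $s$ is large. □

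## 4. Optimization Algorithm

The only optimization is the computation of $\psi$. It is convex and involves neither the data nor $p$. If $e=(e_1,\dots,e_N)^{\mathsf T}$ is an orthonormal basis of $\mathcal H_k$, then (4) becomes
$$\min_{Q\succeq0}\ \operatorname{Var}\big(e(T)^{\mathsf T}Qe(T)\big)\quad\text{subject to}\quad\operatorname{tr}Q\le1,\quad\mathbb E\big[e'(T)^{\mathsf T}Qe'(T)\big]\ge\gamma^2. \tag{11}$$
The function $\psi$ is the centered and normalized version of $e^{\mathsf T}Qe$ at the optimum.

An infinite-dimensional space can be truncated. Let $\Pi$ be an orthogonal projection of finite rank with $\|h-\Pi h\|_\infty+\|(h-\Pi h)'\|_2\le r\|h\|_k$, where $r<\gamma$. Projecting a feasible curve changes $\|F'\|_2$ by at most $r$ and $|F(t)|^2$ by at most $2\kappa r$. Solving (11) on the range of $\Pi$ at level $\gamma-r$ therefore gives Lemma 1 and Theorem 1 with $\omega(\gamma-r)-2\kappa r$ in place of $\omega(\gamma)$, provided that this number is positive.

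**Algorithm 1.** Robust selection without estimation.

1. Compute $\psi$ from (11).
2. Evaluate $\Psi_j(x_i)$ for all $i$ and $j$.
3. Compute the block scores (6).
4. Return the set (7).

Given the values $\Psi_j(x_i)$, the cost is $O(pnm)$ for the correntropy kernel and $O(pn)$ for the rank-one kernel in Theorem 1(b).

## 5. Assessments of Specific Kernels

Sobolev spaces contain the circle $(\cos\pi t,\sin\pi t)$, so Theorem 3(b) recovers the type of barrier found in [5]. In contrast, consider a translation-invariant kernel whose spectral density is at most $Ce^{-c|\xi|}$. Then $|F|^2$ extends to an integrable real-analytic function on $\mathbb R$, which can be constant on $I$ only if it vanishes. Such kernels have no circle.

We now compute the modulus in the two main cases. Constants in this section may depend on $k$ and $M$.

**Theorem 4.** *The following hold as $\gamma\to0$.*

*(a) Suppose that $\mathcal H_k$ consists of continuous piecewise polynomials of degree at most $d\ge1$ with finitely many fixed knots, and contains all polynomials of degree at most $d$. Then $\omega(\gamma)\asymp\gamma^{2d}$.*

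*(b) If $k(t,t')=\exp(-b^2(t-t')^2/2)$ with $b>0$ fixed, then $\log(1/\omega(\gamma))\asymp\gamma^{-4}\log^3(1/\gamma)$.*

The proofs also bound $\eta$ and $\beta$, for use in Theorem 2(b). If $F_1$ and $F_2$ are orthogonal in $L^2$, then
$$a^2(1-\beta)=\sum_{l,l'}\Big(\|F_l\|_2^2\|F_{l'}\|_2^2-\big(\mathbb EF_l(T)F_{l'}(T)\big)^2\Big)\ge2\|F_1\|_2^2\|F_2\|_2^2. \tag{12}$$

### 5.1. Polynomials and Splines

**Proof of Theorem 4(a).** Let $\|F\|_k\le1$ and $\tau(F)\le\theta^{2d}$, with $0<\theta\le1$. On one polynomial piece, write $F(t)=\sum_{i=0}^dA_it^i$ with $A_i\in\ell^2$. By equivalence of norms in finite dimension, $|A_0|\le C$, and every nonconstant coefficient of $|F|^2$ is at most $C\theta^{2d}$ in absolute value. The coefficient of $t^{2i}$ gives
$$|A_i|^2\le C\theta^{2d}+2\sum_{l=1}^{\min(i,d-i)}|A_{i-l}||A_{i+l}|,\qquad1\le i\le d.$$
Set $u_i=|A_i|\theta^{-i}2^{-i(d-i)}$ and $u=\max_iu_i$. For all $0\le i\le d$, we obtain
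$$u_i^2\le C+2u^2\sum_{l\ge1}4^{-l^2}\le C+\tfrac23u^2.$$
Hence $u\le C$, and $|A_i|\le C\theta^i$ on every piece. This gives $\|F'\|_2\le C\theta$, and so $\omega(\gamma)\ge c\gamma^{2d}$.

For the converse, we use Butterworth's polynomial [19]. Let $z_1,\dots,z_d$ be the roots of $1+z^{2d}$ in the upper half-plane, and put $P(z)=\prod_l(1-z/z_l)$. For real $z$, we have $|P(z)|^2=1+z^{2d}$ and $P(-z)=\overline{P(z)}$. Also $\operatorname{Im}P'(0)=\sum_l\operatorname{Im}z_l>0$.

Take $F(t)=c\,(\operatorname{Re}P(\theta t),\operatorname{Im}P(\theta t))$, with $c$ chosen so that $\|F\|_k\le1$ for all $\theta\le1$. Its components are even and odd, with $L^2$ norms of orders $1$ and $\theta$. For small $\theta$, using (12),
$$\|F'\|_2\ge c\theta,\qquad\tau,\eta\le C\theta^{2d},\qquad1-\beta\ge c\theta^2. \tag{13}$$
In particular, $\omega(\gamma)\le C\gamma^{2d}$. □

### 5.2. The Gaussian Kernel

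**Proof of Theorem 4(b).** After rescaling $t$, the kernel is $e^{-(t-t')^2/2}$ and the interval is $[-b,b]$. Only constants change.

The functions $e_l(t)=t^le^{-t^2/2}/\sqrt{l!}$, $l\ge0$, form an orthonormal basis of $\mathcal H_k$ [20]. Each $h\in\mathcal H_k$ has an entire extension satisfying
$$|h(z)|^2\le e^{2(\operatorname{Im}z)^2}\|h\|_k^2,\qquad\|h\|_k^2=(2\pi)^{-3/2}\int_{\mathbb R}|\hat h(\xi)|^2e^{\xi^2/2}\,d\xi. \tag{14}$$
In particular, $\int_{\mathbb R}h^2\le\sqrt{2\pi}\,\|h\|_k^2$. Let $N$ be a large integer.

*Step 1: a nearly constant length must be small.* Suppose that $\|F\|_k\le1$ and $\tau(F)\le N^{-N/2}$. The entire function $g(z)=\sum_lF_l(z)^2-a$ satisfies $|g(z)|\le2e^{2|z|^2}$. Let $P$ be its Taylor polynomial of degree $N$. Cauchy's estimates on $|z|=\sqrt N$ give
$$\sup_{|t|\le L}|g(t)-P(t)|\le2e^{2N}(L/\sqrt N)^N,\qquad b\le L\le\sqrt N/2.$$
Taking $L=b$ and using $\|g\|_2=\tau$ yields $\|P\|_2\le(C/\sqrt N)^N$.

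The Legendre expansion, with $|L_l(x)|\le(2\max(1,|x|))^l$, gives $\sup_{|t|\le L}|P(t)|\le(4L/b)^N\|P\|_2$. Thus $|g|\le(CL/\sqrt N)^N$ on $[-L,L]$. For $L=c\sqrt N$ with $c$ small, this is at most $e^{-N}$. Integration gives $2L(a-e^{-N})\le\sqrt{2\pi}$, and therefore
$$|F(t)|^2\le CN^{-1/2}\qquad\text{for }|t|\le L. \tag{15}$$

*Step 2: the derivative is small.* Choose an even Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Put $\chi_R(t)=R\chi(Rt)$ with $R=2\sqrt{\log N}$.

We have $\int|\chi_R'|\le CR$, $|\chi_R'(y)|\le C/y^2$, and $|F|\le1$ on $\mathbb R$. For $|t|\le b$, (15) then gives
$$|(\chi_R'*F)(t)|\le CRN^{-1/4}+C/L.$$
Fourier inversion, the Cauchy–Schwarz inequality and (14) give
$$|F'(t)-(\chi_R'*F)(t)|^2\le C\int_{|\xi|>R}\xi^2e^{-\xi^2/2}\,d\xi\le C/N.$$
We have proved that
$$\|F\|_k\le1,\ \ \tau(F)\le N^{-N/2}\quad\Longrightarrow\quad\|F'\|_2^2\le CN^{-1/2}\log N. \tag{16}$$

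*Step 3: a matching curve.* Let $\Lambda(t)=e_0(t)\sum_{l=0}^N(t^2/2)^l/l!$. Direct expansion shows that
$$\|\Lambda-e_0\|_k^2=\sum_{l=1}^N\binom{2l}l4^{-l}\le2\sqrt N,\qquad e_0(\Lambda-e_0)=\sum_{l=1}^N2^{-l}e_l^2.$$
With $\xi^2=\frac12\log N$ and $\alpha=1/(5\sqrt N)$, define
$$F=\sqrt\alpha\,\Big(e_0\cos\xi t,\ \ e_0\sin\xi t,\ \ \Lambda-e_0,\ \ \big(2^{(1-l)/2}e_l\big)_{l=1}^N\Big).$$
Then $|F|^2=\alpha\Lambda^2$. Since $e_0e^{i\xi t}=\sum_l(i\xi)^le_l/\sqrt{l!}$, we have $\|F\|_k^2\le\alpha(e^{\xi^2}+2\sqrt N+2)\le1$.

On $[-b,b]$, we have $0\le1-\Lambda\le(b^2/2)^{N+1}/(N+1)!$ and $|F'|^2\ge\alpha\xi^2e_0^2$. The first two components are orthogonal in $L^2$, and each has squared norm at least $c\alpha$. Using (12), for large $N$,
$$\|F'\|_2^2\ge cN^{-1/2}\log N,\qquad\tau,\eta\le N^{-N/2},\qquad1-\beta\ge c. \tag{17}$$

Finally, apply (16) with $N=\lceil C\gamma^{-4}\log^2(1/\gamma)\rceil$ and $C$ large, and (17) with $N=\lfloor c\gamma^{-4}\log^2(1/\gamma)\rfloor$ and $c$ small. These give the two bounds on $\log(1/\omega(\gamma))$. □

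Adding the constants to the Gaussian RKHS changes the answer. With $N=\infty$, $\Lambda=1$, and fixed $\alpha,\xi>0$, Step 3 produces a circle in the enlarged space. A global intercept is still allowed in Theorem 1(a), because it can be absorbed into the noise.

### 5.3. Thresholds for Exact Recovery

Take uniform inputs, independent $\mathcal N(0,1)$ noise, and a fixed $M\ge4\kappa$. Let $\gamma^*(n,p)$ be the infimum of those $\gamma$ for which some selector recovers $\mathcal S^*$ with probability at least $3/4$, for every $f^*$ that satisfies Assumption 2 and has $\mathcal S^*=\mathcal S_\gamma$.

**Corollary 1.** *For large $n$, uniformly over $n\le p\le e^{\sqrt n}$,*
$$\gamma^*(n,p)\asymp\begin{cases}(\log p/n)^{1/(4d)}&\text{for the spaces of Theorem 4(a) with }d\ge2,\\[2pt](\log\log n)^{3/4}(\log n)^{-1/4}&\text{for the Gaussian kernel},\\[2pt]1&\text{for every kernel with a circle}.\end{cases}$$

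**Proof.** The first two upper bounds follow from Theorems 1(b) and 4. The third holds because $\mathcal S_\gamma$ is empty when $\gamma$ exceeds the norm of $h\mapsto h'$.

For the lower bounds, we verify (9). In the first case, use (13) with $\theta=c(\log p/n)^{1/(4d)}$ and $s=\lceil C\theta^{-2}\log n\rceil$. For small $c$ and large $C$, we have $n\tau^2\le c_0\log p$ and $\beta^{s/2}\le n^{-3}$. Moreover, $s=o(n)$. Since $d\ge2$ and $\theta\le n^{-1/(8d)}$, we also have $s\eta\le C\theta^{2d-2}\log n\to0$.

In the second case, use (17) with $N=\lceil4\log n/\log\log n\rceil$, so that $\tau,\eta\le1/n$. The choice $s=\lceil C\log n\rceil$ then satisfies (9). In the third case, use a circle and the same form of $s$. Theorem 2(b), with $\gamma=\|F'\|_2/2$, completes the proof. □

Theorem 1(a) gives the same upper bound for the Gaussian kernel under every fixed independent noise law. For splines, it loses at most a factor $(\log n)^{5/(4d)}$.

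For $d=1$, the rate $(\log p/n)^{1/4}$ is optimal for guarantee (3) by Theorem 2(a), but we do not prove the corresponding lower bound for exact recovery. All our lower bounds concern classes defined through sections. For the smaller unit ball of the multivariate Gaussian RKHS on the active variables, we claim only the upper bound.

## 6. Conclusions

With known decoupling weights, independent noise and exponential tails for the regression function, the cost of gradient-based variable selection is governed by a univariate modulus. Neither the number of active variables nor the order of their interactions enters the upper bound. For $C^2$ kernels, the only obstruction to dimension-free selection is a circle in the RKHS. Two questions remain open: whether the logarithmic cost of arbitrary noise is necessary, and how much knowledge of the input distribution can be removed.
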